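\documentclass[preprint,12pt]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mS}{\mathcal{S}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}

\title{Polynomial Smoothed Complexity of the Krasnoselskii-Mann Proximity Algorithm for Markowitz Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
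Lin, He and Lai proved that their Krasnoselskii-Mann Proximity Algorithm converges to an optimal Markowitz portfolio with adaptive expected return level. Their theorem gives no rate, and the linear rates known for such piecewise linear-quadratic problems contain a constant that is not controlled by the size of the data. We show that a small Gaussian perturbation of the returns makes this constant polynomial. For every return matrix, with high probability over the perturbation, the unmodified algorithm reaches accuracy $\epsilon$ in a number of iterations that is polynomial in the problem size and the inverse noise level, and logarithmic in $1/\epsilon$. The sample covariance may be singular and the optimal portfolio need not be unique. Without the perturbation, no such bound holds even for two assets. The proof rests on a tail estimate, sharp up to an absolute constant, for the error bound constant of an arbitrary monotone operator. The same estimate gives an explicit global linear rate on general convex models whose linear term and right-hand side are perturbed.
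\end{abstract}

\end{frontmatter}

\section{Introduction}
Portfolio selection in the sense of Markowitz \cite{markowitz} weighs the expected return of a portfolio against its variance. Brodie et al.\ \cite{brodie} add an $\ell^1$ penalty to obtain sparse portfolios at a prescribed return level. Lin, He and Lai \cite{LHL} turn this level into a variable, which leads to the Markowitz Portfolio with Adaptive Expected Return Level (MPAERL):
\begin{equation}\label{model}
\begin{split}
&\min_{w\in\R^N,\ \rho\in\R}\ \frac1T\|Rw-\rho\one\|^2+\tau\|w\|_1,\\
&\text{s.t.}\quad \mu^\top w=\rho,\quad \one^\top w=1,\quad \rho_1\le\rho\le\rho_2 .
\end{split}
\end{equation}
Here $R\in\R^{T\times N}$ holds the returns of $N$ assets over $T$ periods, $\mu:=R^\top\one/T$, and $\one$ is a vector of ones. They solve \eqref{model} by a Krasnoselskii-Mann Proximity Algorithm (KMPA). Their main theorem states that its iterates converge to a solution for a range of step sizes and momentum parameters.

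The theorem does not say how many iterations are needed, and the model is degenerate in three ways. The quadratic term is singular when $T<N$, as in the experiments of \cite{LHL}, where $T=18$ and $25\le N\le100$. The penalty is constant on the set of long-only portfolios. The multipliers form an unbounded set, because the algorithm writes each equality as two inequalities. Polyhedral error bounds still give a linear rate for each instance, but we shall see that this rate can be arbitrarily slow on bounded data.

Observed returns are noisy, so it is natural to ask whether the slow instances survive a small random perturbation of $R$. This is the question of smoothed analysis \cite{ST}. We show that they do not. The contributions are as follows.
\begin{itemize}
\item[1)] We strengthen the main theorem of \cite{LHL} to a polynomial smoothed complexity bound (Theorem \ref{thm:main} and Corollary \ref{cor:default}). The algorithm and its parameter range are unchanged. Only the returns are perturbed, while the penalty, the budget and the return interval stay exact.
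\item[2)] We prove an explicit global linear rate for the KMPA on general convex models with perturbed linear term and right-hand side (Theorem \ref{thm:general}). No polyhedrality, strong convexity or growth condition is assumed.
\item[3)] We derive both results from a tail estimate for the error bound constant of an arbitrary monotone operator (Proposition \ref{prop:key}). We show that this estimate is sharp in all its parameters, and that the perturbation in 1) cannot be omitted.
\end{itemize}

Section \ref{sec:related} reviews earlier results. Sections \ref{sec:model} and \ref{sec:alg} describe the perturbed model and the algorithm. Section \ref{sec:conv} contains the convergence analysis, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:conclusion} concludes. The two probabilistic propositions are proved in the appendices.

\section{Related Works}\label{sec:related}
Condat \cite{condat} and V\~u \cite{vu} introduce the relaxed primal-dual splitting of which the KMPA is an instance. It extends the method of Chambolle and Pock \cite{CP}. On general convex problems its fixed-point residual is $o(k^{-1/2})$, see Davis and Yin \cite{DY}. More recent work enlarges the step sizes for which methods of this family converge or have an ergodic $O(1/k)$ rate \cite{BUG,upadhyaya,DaiYan}. These rates are sublinear.

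Robinson \cite{robinson}, building on Hoffman \cite{hoffman}, proves the following. If the graph of $\mA$ is a finite union of polyhedra and $\mA^{-1}(0)\neq\varnothing$, then for some $\kappa$
\begin{equation}\label{eq:EB}
\dist(z,\mA^{-1}(0))\le\kappa\|a\|\qquad\text{whenever } a\in\mA(z)\text{ and $\|a\|$ is small}.
\end{equation}
Liang et al.\ \cite{LFP} and Latafat et al.\ \cite{latafat} deduce linear convergence of Krasnoselskii-Mann and primal-dual iterations from such error bounds, and Lemma \ref{lem:rate} below is their argument with explicit constants. D\'iaz et al.\ \cite{diaz} study active set identification and fast convergence on degenerate problems. In this line of work the rate is expressed through regularity constants of the instance. Our task is to bound such a constant.

Spielman and Teng \cite{ST} introduce smoothed analysis, and Dunagan et al.\ \cite{DST} apply it to the condition number of a linear program. The results closest to ours concern first-order methods. Anagnostides and Sandholm \cite{AS} prove polynomial smoothed complexity, with a factor $\log(1/\epsilon)$, for several gradient methods on matrix games. They do so by bounding an error bound constant, and we follow the same plan. Xiong \cite{xiong} proves a high-probability polynomial bound for the restarted Chambolle-Pock method on a class of random linear programs. Both analyses use the structure of an optimal basis of a linear problem. We are not aware of such a bound for model \eqref{model} or for general convex models.

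Mignot \cite{mignot} shows that a maximally monotone operator is differentiable almost everywhere in the interior of its domain, see also Alberti and Ambrosio \cite{AA}. This gives \eqref{eq:EB} for almost every shift of $\mA$ that has a zero, with no bound on $\kappa$. Proposition \ref{prop:key} is a quantitative form of this fact. Its proof borrows two ideas. Stein and Str\"omberg \cite{SS} use the maximal ergodic theorem to avoid exponential dependence on the dimension. Ambrosio et al.\ \cite{ABT} use semigroup maximal functions to obtain dimension-free Lipschitz estimates in Gaussian space.

\section{MPAERL Model with Perturbed Returns}\label{sec:model}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Gamma_0(\R^n)$ for the proper lower semicontinuous convex functions on $\R^n$, and $\iota_C$ for the indicator function of a set $C$. Standard facts on these functions and on monotone operators can be found in \cite{BC}. In \eqref{model} we assume $N\ge2$, $\tau>0$ and $0<\rho_1<\rho_2$.

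Model \eqref{model} is a special case of
\begin{equation}\label{general}
\min_{v\in\R^{m_1}}\ f(v)+g(v)+h(Dv),
\end{equation}
where $f$ is convex with an $L$-Lipschitz gradient, $L>0$, $g\in\Gamma_0(\R^{m_1})$, $h\in\Gamma_0(\R^{m_2})$ and $D\in\R^{m_2\times m_1}$. As in \cite{LHL}, we take $v=(w,\rho)$, $f(v)=\frac1T\|Rw-\rho\one\|^2$, $g(v)=\tau\|w\|_1$ and $h=\iota_{\{s:\,s\ge d\}}$, with
\[
Dv=(\mu^\top w-\rho,\ \one^\top w,\ \rho-\mu^\top w,\ -\one^\top w,\ \rho,\ -\rho),\qquad d=(0,1,0,-1,\rho_1,-\rho_2).
\]

We let the return matrix be
\begin{equation}\label{noise}
R=\bar R+\sigma\Xi,\qquad 0<\sigma\le1,
\end{equation}
where $\bar R$ is arbitrary and $\Xi$ has independent standard normal entries. After conditioning on $\bar R$, this also covers independent Gaussian return vectors whose covariance is at least $\sigma^2I$. For a failure probability $\alpha\in(0,1)$, we measure the size of the problem by
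\[
\Theta:=N+T+\|\bar R\|+\rho_2+\tau+\frac1\tau+\frac1{\rho_2-\rho_1}+\frac1\sigma+\frac1\alpha .
\]
The notation $X\lesssim Y$ means that $X\le\Theta^CY$ for an absolute constant $C$. Since $\Theta\ge2$, it absorbs numerical factors.

The analysis uses a second form of the model, in which $R$ appears only once. For $s\in\R^T$ put $\bar s:=\one^\top s/T$ and $s^\perp:=s-\bar s\one$. Let $\Lambda:=[\rho_1,\rho_2]$ and
\begin{equation}\label{Gphi}
G(w):=\tau\|w\|_1+\iota_{\{1\}}(\one^\top w),\qquad \varphi(s):=\frac1T\|s^\perp\|^2+\iota_\Lambda(\bar s).
\end{equation}
Then \eqref{model} amounts to minimizing $G(w)+\varphi(Rw)$. We have $\partial G(w)=\tau\partial\|w\|_1+\R\one$ when $\one^\top w=1$, and
\begin{equation}\label{dphi}
p\in\partial\varphi(s)\iff p^\perp=\tfrac2Ts^\perp\ \text{ and }\ \one^\top p\in\partial\iota_\Lambda(\bar s).
\end{equation}
The associated saddle function and its maximally monotone operator are
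\begin{equation}\label{LM}
\begin{split}
\mL_R(w,p)&:=G(w)+\langle p,Rw\rangle-\varphi^*(p),\\
\mM_R(w,p)&:=\big(\partial G(w)+R^\top p\big)\times\big(\partial\varphi^*(p)-Rw\big).
\end{split}
\end{equation}
The zeros of $\mM_R$ are the saddle points of $\mL_R$.

\section{Krasnoselskii-Mann Proximity Algorithm}\label{sec:alg}
Fix $\varrho\in(-1,1)$ and $\delta>0$. From $z^0=(v^0,y^0)$, the KMPA for \eqref{general} generates $z^k=(v^k,y^k)$ and $\tilde z^k=(\tilde v^k,\tilde y^k)$ by
\begin{equation}\label{KMPA}
\begin{cases}
\tilde v^k=\prox_{\beta g}\big(v^k-\beta\nabla f(v^k)-\beta D^\top y^k\big),\\
\tilde y^k=\prox_{\eta h^*}\big(y^k+\eta D(2\tilde v^k-v^k)\big),\\
z^{k+1}=z^k+\lambda_k(\tilde z^k-z^k),\qquad \lambda_k:=1+\frac{\varrho k}{k+\delta}.
\end{cases}
\end{equation}
With $\xi:=1-\max\{\varrho,0\}$, the hypothesis of the main theorem of \cite{LHL} can be written as
\begin{equation}\label{param}
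0<\beta<\frac{2\xi}{L},\qquad \eta>0,\qquad \Big(\frac1\beta-\frac L{2\xi}\Big)\Big(\frac1\eta-\frac L{2\xi}\Big)>\|D\|^2 .
\end{equation}
Let $\omega$ and $\Omega$ be the smallest and largest eigenvalues of
\[
W:=\begin{pmatrix}\beta^{-1}I&-D^\top\\-D&\eta^{-1}I\end{pmatrix}.
\]
Condition \eqref{param} gives $\omega>L/(2\xi)$. Hence
\[
\chi:=\big(1+\min\{\varrho,0\}\big)\Big(\xi-\frac L{2\omega}\Big)>0 .
\]
A subscript $W$ refers to the inner product $\langle z,Wz'\rangle$. The optimality conditions of \eqref{general} are described by the maximally monotone operator
\[
\mA(v,y):=\big(\nabla f(v)+\partial g(v)+D^\top y\big)\times\big(\partial h^*(y)-Dv\big),\qquad Z:=\mA^{-1}(0).
\]
If $(v,y)\in Z$, then $v$ solves \eqref{general}. The first two lines of \eqref{KMPA} say that
\begin{equation}\label{ak}
a^k:=W(z^k-\tilde z^k)+\big(\nabla f(\tilde v^k)-\nabla f(v^k),\,0\big)\in\mA(\tilde z^k).
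\end{equation}
We recall how an error bound for these residuals gives a rate.

\begin{lemma}\label{lem:rate}
Suppose that \eqref{param} holds and $Z\ne\varnothing$.
\begin{itemize}
\item[$(i)$] For all $z^*\in Z$ and all $k$, $\|\tilde z^k-z^*\|_W\le\|z^k-z^*\|_W\le\|z^0-z^*\|_W$.
\item[$(ii)$] If $\dist(\tilde z^k,Z)\le\kappa\|a^k\|$ for all $k$, then $z^k$ converges to some $\hat z\in Z$. With $K:=2(1+3\Omega\kappa)^2/\chi$,
\[
\dist_W(z^{k+1},Z)\le e^{-1/K}\dist_W(z^k,Z),\qquad \|z^k-\hat z\|_W\le2e^{-k/K}\dist_W(z^0,Z).
\]
\end{itemize}
\end{lemma}
\begin{proof}
The operator $\mA-(\nabla f,0)$ is monotone, and $\nabla f$ is $1/L$-cocoercive by the Baillon-Haddad theorem. Therefore \eqref{ak} yields
\[
\langle z^k-\tilde z^k,\tilde z^k-z^*\rangle_W\ge\langle\nabla f(v^k)-\nabla f(v^*),\tilde v^k-v^*\rangle\ge-\frac L4\|v^k-\tilde v^k\|^2 .
\]
Expanding the square, we obtain for every $\lambda>0$
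\begin{equation}\label{fejer}
\|z^k+\lambda(\tilde z^k-z^k)-z^*\|_W^2\le\|z^k-z^*\|_W^2-\lambda\Big(2-\frac L{2\omega}-\lambda\Big)\|z^k-\tilde z^k\|_W^2 .
\end{equation}
The factor $\lambda(2-\frac L{2\omega}-\lambda)$ is positive for $\lambda=1$. It is at least $\chi$ for $\lambda=\lambda_k$, because $1+\min\{\varrho,0\}\le\lambda_k\le2-\xi$. This proves $(i)$.

Since $L<2\omega$, we have $\|a^k\|\le3\sqrt\Omega\,\|z^k-\tilde z^k\|_W$. The hypothesis of $(ii)$ thus gives
\[
\dist_W(z^k,Z)\le(1+3\Omega\kappa)\|z^k-\tilde z^k\|_W .
\]
Insert this in \eqref{fejer}, with $z^*$ the point of $Z$ nearest to $z^k$ in the $W$-norm, to get the first estimate. For the same $z^*$, \eqref{fejer} shows that $\|z^j-z^k\|_W\le2\dist_W(z^k,Z)$ for all $j\ge k$. Convergence and the second estimate follow.
\end{proof}

Algorithm 1 of \cite{LHL} solves \eqref{model} with the following \emph{default setting}:
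\begin{gather*}
L=\frac2T\|(R,-\one)\|^2,\qquad \frac1\beta=\frac L\xi,\qquad \frac1\eta=\frac L\xi+\frac{4\xi\|D\|^2}{L},\\
v^0=\Big(\frac{\one}{N},\frac{\rho_1+\rho_2}2\Big),\qquad y^0=Dv^0 .
\end{gather*}
It satisfies \eqref{param}. The inequality $2\|D\|\|v\|\|y\|\le\frac L{4\xi}\|v\|^2+\frac{4\xi\|D\|^2}L\|y\|^2$ shows that in this setting
\begin{equation}\label{default}
\omega\ge\frac{3L}{4\xi},\qquad \chi\ge\frac{1-|\varrho|}3,\qquad \Omega\le\frac1\eta+\|D\| .
\end{equation}
For model \eqref{model} we always have $L\ge\partial^2f/\partial\rho^2=2$. Hence $\omega>1$ for every choice satisfying \eqref{param}.

\section{Convergence Analysis of KMPA}\label{sec:conv}
By Lemma \ref{lem:rate}, it remains to bound $\kappa$. We begin with an estimate that holds for every monotone operator, maximal or not.

\begin{proposition}\label{prop:key}
Let $\mS$ be a monotone operator on $\R^n$ whose domain lies in an open ball of radius $r$, and let $\kappa>0$. There is a Borel set $\mB\subset\R^n$ with the following properties.
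\begin{itemize}
\item[$(i)$] If $c\notin\mB$, $c\in\mS(z)$ and $c'\in\mS(z')$, then $\|z'-z\|\le\kappa\|c'-c\|$.
\item[$(ii)$] If $c$ is Gaussian with any mean and covariance $\sigma^2I$, $\sigma>0$, then
\[
\Pr(c\in\mB)\le\frac{C_0\,r\sqrt n}{\sigma\kappa},\qquad C_0:=5\cdot10^4 .
\]
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app:key}.
\end{proof}

In \eqref{noise} the noise multiplies the unknowns, so it does not act as a shift of $\mM_R$. A projective change of the dual variable turns part of it into a shift, provided that the dual solution is not small. For $B\ge1$, we call a zero $u^*=(w^*,p^*)$ of $\mM_R$ \emph{$B$-regular} if
\[
\|u^*\|\le B,\qquad |\mL_R(u^*)|\le B,\qquad \|p^*\|_\infty\ge1/B .
\]

\begin{proposition}\label{prop:matrix}
Let $\varphi\in\Gamma_0(\R^T)$ and $G\in\Gamma_0(\R^N)$ be any functions with $\dom G\subset\{w:\one^\top w=1\}$. Define $\mM_R$ by \eqref{noise} and \eqref{LM}, and let $B\ge1$, $\kappa>0$. There is an absolute constant $C_1$ such that, outside an event of probability at most $C_1B^7NT\sqrt{N+T}/(\sigma^2\kappa)$, every $B$-regular zero $u^*$ satisfies
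\[
\min\Big\{\|u-u^*\|,\frac1{2B}\Big\}\le\kappa\|b\|\qquad\text{whenever } b\in\mM_R(u).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:matrix}.
\end{proof}

We return to the functions \eqref{Gphi}. When $T<N$, a feasible long-only portfolio with zero sample variance may exist with positive probability. Then $p^*=0$, and there may be many optimal portfolios. The next lemma treats this case separately and shows that the borderline between the two cases is unlikely.

\begin{lemma}\label{lem:reduced}
With probability at least $1-\alpha$, the following hold.
\begin{itemize}
\item[$(i)$] $\|R\|\lesssim1$, the set $S:=\mM_R^{-1}(0)$ is nonempty, and $\|u^*\|+|\mL_R(u^*)|\lesssim1$ for all $u^*\in S$.
\item[$(ii)$] There is $\kappa_0\lesssim1$ such that $\dist(u,S)\le\kappa_0\|b\|$ whenever $b\in\mM_R(u)$ and $\|b\|\le1/\kappa_0$.
\end{itemize}
\end{lemma}
\begin{proof}
We discard four events, each of probability at most $\alpha/4$.

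We first prove $(i)$. We have $\E\|\Xi\|_F^2=NT$, and $\mu_1-\mu_2$ is Gaussian with variance $2\sigma^2/T$. After discarding two events we may therefore assume
\[
\|R\|\le\|\bar R\|+2\sqrt{NT/\alpha},\qquad |\mu_1-\mu_2|\ge\frac{\alpha\sigma}{4\sqrt T}.
\]
Put $F(w):=G(w)+\frac1T\|(Rw)^\perp\|^2\ge0$. For each $\rho\in[\rho_1-1,\rho_2+1]$ there is a vector $w(\rho)$, supported on the first two assets, with $\one^\top w(\rho)=1$, $\mu^\top w(\rho)=\rho$ and $F(w(\rho))\lesssim1$. So the model is feasible, and it has a solution because $G$ is coercive. Each of $G$ and $\varphi$ is a finite convex function plus the indicator of a polyhedron. Hence the subdifferential sum and chain rules apply, and $S\ne\varnothing$.

Let $u^*=(w^*,p^*)\in S$, $\rho^*:=\mu^\top w^*$ and $\pi^*:=\one^\top p^*$. Then
\[
\tau\|w^*\|_1\le F(w^*)=\mL_R(u^*)\le F(w(\rho_1))\lesssim1 .
\]
By \eqref{dphi}, $\|p^{*\perp}\|\lesssim1$ and $w^*$ minimizes $F+\pi^*\langle\mu,\cdot\rangle$. Comparing $w^*$ with $w(\rho^*-\sign\pi^*)$ gives $|\pi^*|\lesssim1$. This proves $(i)$.

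We next prove $(ii)$. Let $\Delta:=\{w\ge0:\one^\top w=1\}$, and define
\[
\mK:=\{Rw-\rho\one:\ w\in\Delta,\ \rho\in\Lambda\},\qquad \varepsilon:=\frac{\alpha\sigma}{24C_0\sqrt{NT}} .
\]
Write $R=R'+e\one^\top$, where $e$ is the vector of row means of $\sigma\Xi$. It has covariance $\sigma^2I/N$ and is independent of $R'$. Then $\mK=\mK'+e$, where the compact convex set $\mK'$ depends only on $R'$.

Condition on $R'$, and apply Proposition \ref{prop:key} to the inverse of $\partial\dist(\cdot,\mK')$ with $r=2$ and $\kappa=1/(3\varepsilon)$. At a boundary point of $\mK'$ this subdifferential contains both $0$ and a unit vector. One of them is at distance at least $1/2$ from any given vector. So every point within distance $\varepsilon$ of the boundary belongs to $\mB$, and $-e$ is such a point with probability at most $6C_0\varepsilon\sqrt{NT}/\sigma=\alpha/4$. After discarding this event, two cases remain.

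\emph{Case 1: $\dist(0,\mK)>\varepsilon$.} Take $u^*=(w^*,p^*)\in S$. If $w^*\in\Delta$, then $(Rw^*)^\perp\in\mK$, and \eqref{dphi} gives $\|p^*\|\ge2\varepsilon/T$. Otherwise $w^*$ has entries of both signs. Since $-R^\top p^*\in\partial G(w^*)$, two entries of $R^\top p^*$ then differ by $2\tau$, so $\|R\|\|p^*\|\ge\tau$. Together with $(i)$, this shows that $u^*$ is $B$-regular for a deterministic $B\lesssim1$. Choose $\kappa\lesssim1$ so that the event in Proposition \ref{prop:matrix} has probability at most $\alpha/4$, and discard it. Then $(ii)$ holds with $\kappa_0=3B\kappa$.

\emph{Case 2: $\mK$ contains the closed ball of radius $\varepsilon$ about $0$.} Let $b=(b_1,b_2)\in\mM_R(w,p)$ with $\|b\|\le\min\{\tau,\varepsilon\}/2$, and put $s:=Rw+b_2$. Then $b_1-R^\top p\in\partial G(w)$ and $p\in\partial\varphi(s)$. For $w'\in\Delta$ and $\rho'\in\Lambda$ we have $G(w')=\tau$ and $\varphi(\rho'\one)=0\le\varphi(s)$. Adding the two subgradient inequalities gives
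\[
\tau(\|w\|_1-1)-\langle p,Rw'-\rho'\one\rangle\le\langle b_1,w-w'\rangle+\langle p,b_2\rangle\le\|b\|\big(\|w\|_1+1+\|p\|\big).
\]
Choose $(w',\rho')$ with $\langle p,Rw'-\rho'\one\rangle=-\varepsilon\|p\|$. Since $\|w\|_1\ge1$, we get
\begin{equation}\label{slater}
\tau(\|w\|_1-1)+\varepsilon\|p\|\le4\|b\| .
\end{equation}
Let $w^+\in\Delta$ be the positive part of $w$ divided by its sum, so that $\|w-w^+\|_1=\|w\|_1-1$. By \eqref{dphi} and \eqref{slater}, the vector
\[
x:=Rw^+-\bar s\one=R(w^+-w)-b_2+\tfrac T2p^\perp
\]
satisfies $\|x\|\lesssim\|b\|$. If $x=0$, set $w^*:=w^+$. Otherwise choose $(w'',\rho'')\in\Delta\times\Lambda$ with $Rw''-\rho''\one=-\varepsilon x/\|x\|$, and set
\[
w^*:=\frac{\varepsilon w^++\|x\|w''}{\varepsilon+\|x\|}.
\]
As $\bar s\in\Lambda$, in both situations $w^*\in\Delta$ and $Rw^*\in\Lambda\one$. So $w^*$ minimizes $G$ and $Rw^*$ minimizes $\varphi$, which means $(w^*,0)\in S$. Moreover $\|w^*-w^+\|\le2\|x\|/\varepsilon$. With \eqref{slater} this yields $\|(w,p)-(w^*,0)\|\lesssim\|b\|$.
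\end{proof}

We then transfer this bound to the operator $\mA$ on which the KMPA works.

\begin{lemma}\label{lem:lift}
On the event of Lemma \ref{lem:reduced}, the set $Z$ of model \eqref{model} contains a point of norm $\lesssim1$, and
\[
\dist(z,Z)\lesssim(1+\|z\|)^2\|a\|\qquad\text{whenever } a\in\mA(z).
\]
\end{lemma}
\begin{proof}
For $z=(w,\rho,y)$ put
\begin{equation}\label{defp}
p:=\frac2T(Rw-\rho\one)+\frac{y_1-y_3}T\one .
\end{equation}
The inclusion $a=(a_w,a_\rho,a_y)\in\mA(z)$ reads
\begin{gather}
a_w-R^\top p-(y_2-y_4)\one\in\tau\partial\|w\|_1,\qquad y_5-y_6=\one^\top p+a_\rho,\label{kkt1}\\
y\le0,\qquad Dv+a_y\ge d,\quad\text{with equality in row $i$ if } y_i<0 .\label{kkt2}
\end{gather}
Given $(w^*,p^*)\in S$, let $\rho^*:=\mu^\top w^*$ and $\pi^*:=\one^\top p^*$, and choose $\nu^*$ with $-R^\top p^*-\nu^*\one\in\tau\partial\|w^*\|_1$. Since $w^*$ has a positive entry,
\begin{equation}\label{nu}
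\nu^*=\max_i(-R^\top p^*)_i-\tau .
\end{equation}
By \eqref{dphi}, \eqref{kkt1} and \eqref{kkt2}, we have $(w^*,\rho^*,y^*)\in Z$ for every $y^*\le0$ such that
\begin{equation}\label{ystar}
y_1^*-y_3^*=\pi^*,\quad y_2^*-y_4^*=\nu^*,\quad y_5^*=\min\{\pi^*,0\},\quad y_6^*=\min\{-\pi^*,0\}.
\end{equation}
Taking $y_1^*y_3^*=y_2^*y_4^*=0$ proves the first claim. In particular $\dist(z,Z)\lesssim1+\|z\|$.

Put $t:=(1+\|z\|)\|a\|$, and let $C$ be a sufficiently large absolute constant. If $t\ge\Theta^{-C}$, the second claim follows from the last bound. So assume $t<\Theta^{-C}$, and in particular $\|a\|<\min\{1,\rho_2-\rho_1\}/2$. It suffices to show that $\dist(z,Z)\lesssim t$.

By \eqref{kkt2}, each of $|\mu^\top w-\rho|$, $|\one^\top w-1|$ and $\dist(\rho,\Lambda)$ is at most $\|a\|$, and $y_5y_6=0$. Let $\rho'$ be $\rho_1$ if $y_5<0$, $\rho_2$ if $y_6<0$, and the projection of $\rho$ onto $\Lambda$ otherwise. Then $|\rho'-\rho|\le\|a\|$ and $y_5-y_6\in\partial\iota_\Lambda(\rho')$. Define
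\[
w':=\frac w{\one^\top w},\qquad p':=p+\frac{a_\rho}T\one,\qquad s':=(Rw)^\perp+\rho'\one .
\]
Since $w'$ and $w$ have the same signs, \eqref{kkt1} gives $a_w-R^\top p\in\partial G(w')$. By \eqref{dphi} and \eqref{kkt1}, $p'\in\partial\varphi(s')$. Hence
\[
b:=\big(a_w+R^\top(p'-p),\ R(w-w')+(\rho'-\mu^\top w)\one\big)\in\mM_R(w',p').
\]
We have $\|w-w'\|\le2t$, so $\|b\|\lesssim t$. By the choice of $C$, Lemma \ref{lem:reduced}$(ii)$ applies. It provides $(w^*,p^*)\in S$ with $\|w-w^*\|+\|p-p^*\|\lesssim t$, and then $|\rho-\rho^*|\lesssim t$.

It remains to adjust $y$. As $w$ has a positive entry, \eqref{defp} and \eqref{kkt1} give
\[
y_1-y_3=\one^\top p-2(\mu^\top w-\rho),\quad y_2-y_4=\max_i(a_w-R^\top p)_i-\tau,\quad y_5-y_6=\one^\top p' .
\]
In view of \eqref{nu}, these three numbers differ from $\pi^*$, $\nu^*$ and $\pi^*$ by amounts $\lesssim t$. We obtain the first two equations of \eqref{ystar} by lowering one of $y_1,y_3$ and one of $y_2,y_4$ by such amounts. Since $y_5y_6=0$, we have $y_5=\min\{y_5-y_6,0\}$ and $y_6=\min\{y_6-y_5,0\}$. Therefore $|y_5-y_5^*|+|y_6-y_6^*|\lesssim t$, which completes the proof.
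\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\bar R$ be any matrix and let $R$ be given by \eqref{noise}. With probability at least $1-\alpha$, for all parameters satisfying \eqref{param} and all initial vectors $z^0$, the KMPA for model \eqref{model} converges to a point $\hat z=(\hat w,\hat\rho,\hat y)$ such that $(\hat w,\hat\rho)$ solves \eqref{model}, and
\[
\|z^k-\hat z\|_W\le2e^{-k/K}\dist_W(z^0,Z)\quad\text{for all }k\ge0,\qquad K:=\frac{\Theta^C\,\Omega^4(1+\|z^0\|)^4}{\chi}.
\]
The parameters and $z^0$ may depend on $R$.
\end{theorem}
\begin{proof}
We work on the event of Lemma \ref{lem:reduced}, which does not involve the algorithm. By Lemma \ref{lem:lift} there is $z^*\in Z$ with $\|z^*\|\lesssim1$. Since $\omega>1$, Lemma \ref{lem:rate}$(i)$ gives $1+\|\tilde z^k\|\lesssim\sqrt\Omega\,(1+\|z^0\|)$ for all $k$. By \eqref{ak} and Lemma \ref{lem:lift}, the hypothesis of Lemma \ref{lem:rate}$(ii)$ then holds with $\kappa\lesssim\Omega(1+\|z^0\|)^2$. That lemma gives the result.
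\end{proof}

\begin{corollary}\label{cor:default}
There is an absolute constant $C$ such that, with probability at least $1-\alpha$, the KMPA in the default setting satisfies for every $\epsilon\in(0,1)$
\[
\|(w^k,\rho^k)-(\hat w,\hat\rho)\|\le\epsilon\quad\text{for all } k\ge K_0\log\frac{K_0}\epsilon,\qquad K_0:=\frac{\Theta^C}{(1-|\varrho|)^5}.
\]
\end{corollary}
\begin{proof}
On the event above, $L$, $\|D\|$, $\|z^0\|$ and $\dist(z^0,Z)$ are all $\lesssim1$. By \eqref{default} and $L\ge2$, both $\Omega$ and $1/\chi$ are $\lesssim(1-|\varrho|)^{-1}$. Insert these bounds in Theorem \ref{thm:main} and use $\omega>1$.
\end{proof}

It is remarked in \cite{LHL} that the KMPA also applies to general two-term models with inequality constraints. We finish this section with a rate for the still larger class \eqref{general}. For $c=(c_1,c_2)\in\R^{m_1+m_2}$, consider
\begin{equation}\label{tilted}
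\min_{v\in\R^{m_1}}\ f(v)-\langle c_1,v\rangle+g(v)+h(Dv+c_2).
\end{equation}
This is \eqref{general} with $f-\langle c_1,\cdot\rangle$ and $h(\cdot+c_2)$ in place of $f$ and $h$. Its operator is $\mA-c$.

\begin{theorem}\label{thm:general}
Fix $f,g,h,D$ as in \eqref{general}, parameters satisfying \eqref{param}, an initial vector $z^0$ and $r>0$. Let $c$ be Gaussian with covariance $\sigma^2I$. With probability at least $1-\alpha$, the following holds. If $\mA-c$ has a zero $\hat z$ with $\|z^0-\hat z\|_W\le r$, then this zero is unique, and the KMPA for \eqref{tilted} satisfies, for all $k\ge0$,
\[
\|z^{k+1}-\hat z\|_W\le e^{-1/K}\|z^k-\hat z\|_W,\qquad
K:=\frac2\chi\bigg(1+\frac{9C_0\,\Omega\,r\sqrt{m_1+m_2}}{\sqrt\omega\,\sigma\alpha}\bigg)^2 .
\]
\end{theorem}
\begin{proof}
Let $\mS$ be the restriction of $\mA$ to $V:=\{z:\|z-z^0\|_W\le2r\}$. This set lies in an open ball of radius $3r/\sqrt\omega$. Apply Proposition \ref{prop:key} with
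\[
\kappa:=\frac{3C_0r\sqrt{m_1+m_2}}{\sqrt\omega\,\sigma\alpha},
\]
so that $\Pr(c\in\mB)\le\alpha$. Suppose that $c\notin\mB$. Then $\|z-\hat z\|\le\kappa\|a\|$ whenever $z\in V$ and $a\in\mA(z)-c$. The zeros of $\mA-c$ form a convex set and $V$ is a neighborhood of $\hat z$, so $\hat z$ is the only zero. By Lemma \ref{lem:rate}$(i)$ all $\tilde z^k$ lie in $V$, and Lemma \ref{lem:rate}$(ii)$ applies.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{Unperturbed Returns}
For each feasible instance of \eqref{model}, Lemma \ref{lem:rate} and Robinson's bound \eqref{eq:EB} give linear convergence with some finite $K$. The next result shows that $K$ admits no bound in terms of the dimensions and the magnitude of the data.

\begin{proposition}\label{prop:worst}
Let $N=T=2$, $\tau=1$, $0<\varepsilon\le1/2$ and
\[
R=\frac{\rho_1+\rho_2}2\,\one\one^\top+\begin{pmatrix}1&1+\varepsilon\\-1&-1-\varepsilon\end{pmatrix}.
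\]
The unique optimal portfolio is $\hat w=(1,0)$. There is $\gamma_0>0$, independent of $\varepsilon$, such that the KMPA in the default setting has $\|w^k-\hat w\|\ge1/4$ for all $k\le\gamma_0/\varepsilon$.
\end{proposition}
\begin{proof}
On the feasible set, $\rho=(\rho_1+\rho_2)/2$ and the objective equals $(1+\varepsilon w_2)^2+|1-w_2|+|w_2|$. Its unique minimizer is $w_2=0$. By \eqref{kkt1} and \eqref{kkt2}, the multiplier $y=(0,-3,0,0,0,0)$ completes this solution to a point of $Z$. So \eqref{default} and Lemma \ref{lem:rate}$(i)$ bound $z^k$ uniformly in $k$ and $\varepsilon$. The same holds for the vectors $p^k$ given by \eqref{defp}.

Put $t_k:=w_1^k-w_2^k$. The entries of $\tilde w^k$ are obtained by soft thresholding two numbers whose difference is $t_k+\beta\varepsilon(p_1^k-p_2^k)$. Soft thresholding is nondecreasing and $1$-Lipschitz. Hence, for some $\vartheta_k\in[0,1]$,
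\[
t_{k+1}=\big(1-\lambda_k(1-\vartheta_k)\big)t_k+\lambda_k\vartheta_k\beta\varepsilon(p_1^k-p_2^k).
\]
Since $t_0=0$, $0<\lambda_k<2$ and $\beta\le1/2$, we get $|t_k|\le M\varepsilon k$ with $M$ independent of $\varepsilon$. For $k\le1/(2M\varepsilon)$ it follows that $\|w^k-\hat w\|\ge|1-t_k|/\sqrt2\ge1/4$.
\end{proof}

For $\varepsilon=2^{-j}$, the number of iterations is thus exponential in the bit length of the data.

\subsection{Sharpness of the Tail Estimate}
Proposition \ref{prop:key} is sharp up to the value of $C_0$. Let $\mS$ be the normal cone operator of the cube $[-t,t]^n$ with $t:=r/(2\sqrt n)$. Suppose that $c$ has no zero entry and that $|c_i|<2t/\kappa$ for some $i$. Put $z:=t\sign c$. Form $c'$ by setting the $i$-th entry of $c$ to zero, and $z'$ by changing the sign of the $i$-th entry of $z$. Then $c\in\mS(z)$, $c'\in\mS(z')$ and $\|z'-z\|=2t>\kappa\|c'-c\|$.

So any set $\mB$ with property $(i)$ contains $c$. For a centered Gaussian vector with covariance $\sigma^2I$ we obtain
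\[
\Pr(c\in\mB)\ge1-\big(1-\Pr(|c_1|<2t/\kappa)\big)^n\ge\gamma_1\min\Big\{1,\frac{r\sqrt n}{\sigma\kappa}\Big\},
\]
with an absolute constant $\gamma_1>0$.

\subsection{Dependence on the Noise Level}
The factor $(r/\sigma)^2$ in Theorem \ref{thm:general} is also necessary. Take $m_1=m_2=1$, $f=g=0$, $h=\iota_{\{0\}}$ and $D=\varepsilon\in(0,1/2]$. Let $\beta=\eta=1$, $\varrho=0$, $L=1/2$ and $z^0=0$. Then \eqref{param} holds, $\omega\ge1/2$, $\Omega\le3/2$ and $\chi\ge1/2$.

Here $\mA(v,y)=\varepsilon(y,-v)$, so $\|\hat z\|=\|c\|/\varepsilon$. For centered $c$ and $r:=3\sigma/\varepsilon$, we have $\|\hat z\|_W\le r$ with probability at least $1-e^{-3}$. By \eqref{ak}, $W(z^k-z^{k+1})=\mA(z^{k+1}-\hat z)$. Since $\mA$ is skew,
\[
\|z^k-\hat z\|_W^2=\|z^{k+1}-\hat z\|_W^2+\|z^k-z^{k+1}\|_W^2\le(1+4\varepsilon^2)\|z^{k+1}-\hat z\|_W^2 .
\]
Thus for $\alpha\le1/2$ the conclusion of the theorem requires $K\ge1/(2\varepsilon^2)=r^2/(18\sigma^2)$.

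\section{Conclusion}\label{sec:conclusion}
The KMPA may need exponentially many iterations on the MPAERL model. After a small Gaussian perturbation of the returns, it converges linearly with a polynomial constant, with high probability. A similar statement holds for every convex model \eqref{general} whose linear term and right-hand side are perturbed. Both results come from one tail estimate for monotone operators, which does not depend on the algorithm.

The results have limits. We have not optimized the exponent $C$ in Theorem \ref{thm:main}, and the value given by the proof is too large to predict iteration counts in practice. The bounds are polynomial in $1/\alpha$ and do not control the expected number of iterations. As usual in smoothed analysis, the limit solves the perturbed instance. Finding the best exponents for model \eqref{model} is left open.

\section{Appendices}
\subsection{Proof of Proposition \ref{prop:key}}\label{app:key}
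Let $\zeta$ be a standard Gaussian vector in $\R^n$, and let $\gamma$ denote both its law and its density. The Ornstein-Uhlenbeck semigroup
\[
P_t\psi(x):=\E\,\psi\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\zeta\big)
\]
is strongly continuous on $L^1(\gamma)$ and contracts both $L^1(\gamma)$ and $L^\infty(\gamma)$. We recall the Hopf-Dunford-Schwartz maximal inequality \cite[Section VIII.7]{DS} for this semigroup.

\begin{lemma}\label{lem:hopf}
For $0\le\psi\in L^1(\gamma)$ and $\theta>0$,
\[
\gamma\Big\{x:\ \sup_{t>0}\frac1t\int_0^tP_{t'}\psi(x)\,dt'>\theta\Big\}\le\frac2\theta\int\psi\,d\gamma .
\]
\end{lemma}

A map $U:\R^n\to\R^n$ is firmly nonexpansive if $\|Ux-Ux'\|^2\le\langle Ux-Ux',x-x'\rangle$ for all $x,x'$. It is then monotone and $1$-Lipschitz, so $\psi:=\operatorname{div}U$ exists almost everywhere and $0\le\psi\le n$. The next lemma shows that a single Gaussian average of $\psi$ controls the oscillation of $U$ on a ball, with no loss in the dimension.

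\begin{lemma}\label{lem:osc}
Let $U$ be firmly nonexpansive, $x_0\in\R^n$, $s>0$ and $\theta:=\E\,\psi(x_0+s\zeta)$. If $\|x-x_0\|\le s/2$, then $\|Ux-Ux_0\|\le s(6\theta+3\sqrt\theta)$.
\end{lemma}
\begin{proof}
Put $Y:=x_0+s\zeta$ and $X:=\langle UY-Ux_0,Y-x_0\rangle$. Then $X\ge\|UY-Ux_0\|^2$, and Gaussian integration by parts gives $\E X=s^2\theta$. Let $q:=Ux-Ux_0$. Since $\langle UY-Ux,Y-x\rangle\ge0$,
\[
s\langle q,\zeta\rangle-\frac s2\|q\|\le\langle q,Y-x\rangle\le\langle UY-Ux_0,Y-x\rangle\le X+\frac s2\sqrt X .
\]
The right side is nonnegative, so it also bounds the positive part of the left side. Taking expectations, we get
\[
s\|q\|\;\E\big(\zeta_1-\tfrac12\big)_+\le s^2\theta+\tfrac12s^2\sqrt\theta .
\]
The claim follows from $\E(\zeta_1-\frac12)_+=0.197\ldots>1/6$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
We may assume that the domain of $\mS$ is nonempty and that the ball is centered at $0$. Extend $\mS$ to a maximally monotone operator, and add the normal cone operator of the closed ball. By Rockafellar's sum theorem \cite[Corollary 25.5]{BC}, the result $\bar\mS$ is maximally monotone. It still extends $\mS$.

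Let $U$ be the resolvent of $x\mapsto\bar\mS(\kappa x)$. By Minty's theorem, $U$ is firmly nonexpansive and defined on all of $\R^n$. It satisfies $\|Ux\|\le r/\kappa$ for all $x$, and
\[
U(c+z/\kappa)=z/\kappa\qquad\text{whenever } c\in\mS(z).
\]
The map $J:=I-U$ is nonexpansive. Define
\[
E:=\big\{x:\ \|Ux'-Ux\|>\tfrac12\|x'-x\|\text{ for some }x'\big\},\qquad \mB:=J(E).
\]
The set $E$ is open, so $\mB$ is a countable union of compact sets.

We first prove $(i)$. Suppose that $c\in\mS(z)$, $c'\in\mS(z')$ and $\|z'-z\|>\kappa\|c'-c\|$. For $x:=c+z/\kappa$ and $x':=c'+z'/\kappa$ we have
\[
\|x'-x\|<2\|z'-z\|/\kappa=2\|Ux'-Ux\| .
\]
Hence $x\in E$ and $c=Jx\in\mB$.

We next prove $(ii)$. Let $\bar c$ be the mean of $c$. Replacing $U$ by $x\mapsto U(\bar c+\sigma x)/\sigma$, we may assume that $c$ has law $\gamma$ and that $\|Ux\|\le\varepsilon:=r/(\sigma\kappa)$ for all $x$. We may also assume $\varepsilon\le1/32$, since otherwise the bound exceeds $1$. Put
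\[
E':=\{x\in E:\ \|x\|\le1/(128\varepsilon)\}.
\]

Fix $x\in E'$, take $x'$ as in the definition of $E$, and let $l:=\|x'-x\|$. Then $0<l<4\varepsilon\le1/8$. For $t\in[16l^2,32l^2]$, put $x_0:=e^{-t}x$ and $s:=\sqrt{1-e^{-2t}}$. Since $t\le1/2$, we have $t\le s^2\le2t$, and so $4l\le s\le8l$. Also $\|x-x_0\|\le t\|x\|\le l$. Thus both $x$ and $x'$ lie within distance $s/2$ of $x_0$. If $P_t\psi(x)\le10^{-4}$, Lemma \ref{lem:osc} would give
\[
\|Ux'-Ux\|\le2\cdot8l\cdot0.0306<l/2,
\]
contrary to the choice of $x'$. So $P_t\psi(x)>10^{-4}$ for all these $t$. The average of $P_t\psi(x)$ over $[0,32l^2]$ therefore exceeds $5\cdot10^{-5}$.

Integration by parts gives $\int\psi\,d\gamma=\E\langle U\zeta,\zeta\rangle\le\varepsilon\sqrt n$. By Lemma \ref{lem:hopf},
\[
\gamma(E')\le4\cdot10^4\,\varepsilon\sqrt n .
\]
For $x\in E'$ we have $\|Jx\|^2\ge\|x\|^2-2\varepsilon\|x\|\ge\|x\|^2-1/64$. The Jacobian determinant of $J$ is at most $1$ in absolute value, so the area formula yields
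\[
\gamma(J(E'))\le\int_{E'}\gamma(Jx)\,dx\le e^{1/128}\gamma(E').
\]
Finally, if $x\in E\setminus E'$, then $\|Jx\|\ge1/(128\varepsilon)-\varepsilon\ge1/(256\varepsilon)$. By Markov's inequality, the points of at least this norm have measure at most $256\varepsilon\sqrt n$. Adding the two bounds gives $\gamma(\mB)\le5\cdot10^4\varepsilon\sqrt n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:matrix}}\label{app:matrix}
We first show that it is enough to work near $u^*$.

\begin{lemma}\label{lem:global}
Let $\mM$ be maximally monotone, $0\in\mM(u^*)$ and $r_0>0$. Suppose that $\|u-u^*\|\le\kappa\|b\|$ whenever $b\in\mM(u)$ and $\|u-u^*\|\le r_0$. Then $\min\{\|u-u^*\|,r_0\}\le\kappa\|b\|$ whenever $b\in\mM(u)$.
\end{lemma}
\begin{proof}
Let $b\in\mM(u)$ with $\|u-u^*\|>r_0$, and let $s>0$. The resolvent $J_s$ of $s\mM$ is continuous, fixes $u^*$ and maps $u+sb$ to $u$. So some $x$ on the segment from $u^*$ to $u+sb$ has $\|J_sx-u^*\|=r_0$. The vector $b':=(x-J_sx)/s$ belongs to $\mM(J_sx)$. Since $I-J_s$ is nonexpansive and vanishes at $u^*$,
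\[
r_0\le\kappa\|b'\|\le\kappa\|x-u^*\|/s\le\kappa\|b\|+\kappa\|u-u^*\|/s .
\]
Now let $s\to\infty$.
\end{proof}

The proof below divides the saddle function by one entry of $p$, as in the Charnes-Cooper transformation of fractional programming \cite{CC}. The noise in the corresponding row of $R$ then becomes a linear term in $w$, and the saddle value takes the place of one noise coordinate.

\begin{proof}[Proof of Proposition \ref{prop:matrix}]
Let $\mathcal E$ be the set of matrices $R$ for which there are a $B$-regular zero $u^*=(w^*,p^*)$, a point $u=(w,p)$ and $b=(b_1,b_2)\in\mM_R(u)$ with
\begin{equation}\label{bad}
p_T^*\ge\frac1B,\qquad \kappa\|b\|<\|u-u^*\|\le\frac1{2B}.
\end{equation}
Subdifferentials have closed graphs, and a function in $\Gamma_0$ is continuous along the graph of its subdifferential. So $\mathcal E$ is the projection of a countable union of compact sets, and hence a Borel set. We shall prove that
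\begin{equation}\label{goal}
\Pr(R\in\mathcal E)\le\frac{1728\,C_0B^7(N+1)\sqrt{N+T}}{\sigma^2\kappa}.
\end{equation}
The same bound holds for each of the $2T$ choices of an index and a sign in the first condition of \eqref{bad}. Indeed, one may permute the rows, and replace $(p,R,\varphi)$ by $(-p,-R,\varphi(-\,\cdot))$. A union bound and Lemma \ref{lem:global} then give the proposition.

\emph{Step 1: splitting the noise.} Let $e\in\R^T$ and $c\in\R^N$ be independent centered Gaussian vectors with covariance $\sigma_0^2I$, where $\sigma_0:=\sigma/\sqrt{N+1}$. Let $\mathbf e_T$ be the last coordinate vector of $\R^T$. For every $X\in\R^{T\times N}$, the variance of $\langle X,e\one^\top+\mathbf e_Tc^\top\rangle$ is
\[
\sigma_0^2\big(\|X\one\|^2+\|X^\top\mathbf e_T\|^2\big)\le\sigma^2\|X\|_F^2 .
\]
We may therefore realize $R$ as $R_0+e\one^\top+\mathbf e_Tc^\top$, with a Gaussian matrix $R_0$ independent of $(e,c)$. We condition on $R_0$. Since $\one^\top w=1$ on $\dom G$,
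\begin{equation}\label{split}
\mL_R(w,p)=\mL_{R_0}(w,p)+\langle e,p\rangle+p_T\langle c,w\rangle .
\end{equation}

\emph{Step 2: a monotone operator that depends only on $R_0$.} The map $Q(p):=(p_1,\dots,p_{T-1},1)/p_T$ is a bijection of $\{p_T>0\}$ onto itself. For $w\in\dom G$ and $p\in\dom\varphi^*$ with $p_T>0$, put
\[
\mN(w,Q(p)):=\mL_{R_0}(w,p)/p_T .
\]
This is a finite function on a product set. Let $\mS(w,q)$ consist of all $(x_1,x_2)$ such that
\[
\mN(w',q)\ge\mN(w,q)+\langle x_1,w'-w\rangle,\qquad \mN(w,q')\le\mN(w,q)-\langle x_2,q'-q\rangle
\]
for all $(w',q')$ in that set. Adding these inequalities at two points shows that $\mS$ is monotone. Restrict $\mS$ to the open ball of radius $9B^2$ about $0$. Let $\mB\subset\R^{N+T}$ be the set that Proposition \ref{prop:key} provides for the constant $\kappa':=\kappa/(24B^3)$.

\emph{Step 3: transforming the residuals.} Let $R\in\mathcal E$, with $u^*$, $u$ and $b$ as in \eqref{bad}. Let $\ell:=\mL_R(u^*)$ be the saddle value, and put $\tilde e:=(e_1,\dots,e_{T-1},-\ell)$. We claim that $(-c,\tilde e)\in\mB$.

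By \eqref{split}, for $(w',q')$ in the domain of $\mN$ with $q'=Q(p')$,
\begin{equation}\label{proj}
\frac{\mL_R(w',p')-\ell}{p_T'}=\mN(w',q')+\langle c,w'\rangle+\langle\tilde e,q'\rangle+e_T .
\end{equation}
Put $\varsigma:=\mL_R(u)-\ell$. The inclusion $b\in\mM_R(u)$ gives
\[
\mL_R(w',p)-\ell\ge\varsigma+\langle b_1,w'-w\rangle,\qquad \mL_R(w,p')-\ell\le\varsigma-\langle b_2,p'-p\rangle .
\]
Taking $w'=w^*$ and $p'=p^*$, and using $\mL_R(w^*,p)\le\ell\le\mL_R(w,p^*)$, we find $|\varsigma|\le\|b\|\|u-u^*\|\le\|b\|/2$.

Note that $p_T\ge1/(2B)$ and $\|u\|\le2B$. Divide the first inequality by $p_T$ and the second by $p_T'>0$. The right side of the second becomes
\[
\big(\varsigma+\langle b_2,p\rangle\big)q_T'-\sum_{t<T}b_{2,t}\,q_t'-b_{2,T},
\]
which is affine in $q'$, and equality holds at $q'=q:=Q(p)$. In view of \eqref{proj}, we obtain $(-c,\tilde e)+\tilde b\in\mS(w,q)$, where
\[
\tilde b:=\big(b_1/p_T,\ b_{2,1},\dots,b_{2,T-1},\ -\varsigma-\langle b_2,p\rangle\big),\qquad \|\tilde b\|\le6B\|b\| .
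\]
The same computation at $u^*$ gives $(-c,\tilde e)\in\mS(w^*,q^*)$ with $q^*:=Q(p^*)$. Both points lie in the ball of Step 2, because $\|q\|,\|q^*\|\le6B^2$. Furthermore,
\[
p-p^*=p_T\,(q_1-q_1^*,\dots,q_{T-1}-q_{T-1}^*,0)-p_T\,(q_T-q_T^*)\,p^*,
\]
so $\|p-p^*\|\le4B^2\|q-q^*\|$. If $(-c,\tilde e)\notin\mB$, we would get
\[
\|u-u^*\|\le4B^2\|(w,q)-(w^*,q^*)\|\le4B^2\kappa'\|\tilde b\|\le\kappa\|b\|,
\]
contrary to \eqref{bad}. This proves the claim.

\emph{Step 4: exchanging $e_T$ for the saddle value.} Fix $c$ and $e_1,\dots,e_{T-1}$ as well. Let $e_T<e_T'$ be two values for which the matrices $R$ and $R'$ lie in $\mathcal E$. Let $(w^*,p^*)$ and $(w^{**},p^{**})$ be the corresponding zeros, with saddle values $\ell$ and $\ell'$. By \eqref{split},
\[
\ell'\ge\mL_{R'}(w^{**},p^*)=\mL_R(w^{**},p^*)+(e_T'-e_T)p_T^*\ge\ell+\frac{e_T'-e_T}B .
\]
So on the set of such values, $e_T$ is a $B$-Lipschitz function of $\ell$. By Step 3, $-\ell$ lies in
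\[
H:=\{t\in[-B,B]:\ (-c,e_1,\dots,e_{T-1},t)\in\mB\}.
\]
The set of these $e_T$ thus has Lebesgue measure at most $B|H|$. The density of $e_T$ is at most $1/\sigma_0$, so
\[
\Pr(R\in\mathcal E\mid R_0)\le\frac B{\sigma_0}\,\E\big(|H|\ \big|\ R_0\big).
\]

Let $\gamma_{\sigma_0}$ be the centered normal density with variance $\sigma_0^2$. As $\sigma_0\le B$, we have $2\int_{-2B}^{2B}\gamma_{\sigma_0}(t-t')\,dt'\ge1$ for $|t|\le B$. Fubini's theorem and Proposition \ref{prop:key}$(ii)$ now give
\begin{align*}
\E\big(|H|\ \big|\ R_0\big)&\le2\int_{-2B}^{2B}\Pr\big((-c,e+t'\mathbf e_T)\in\mB\ \big|\ R_0\big)\,dt'\\
&\le8B\cdot\frac{9C_0B^2\sqrt{N+T}}{\sigma_0\kappa'} .
\end{align*}
Substituting the values of $\sigma_0$ and $\kappa'$ and averaging over $R_0$ proves \eqref{goal}.
\end{proof}

\end{document}
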